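# A Short Convergence Proof for Variable Fixing in the Separable Convex Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Davis, Hager, and Hungerford on the convergence of variable fixing for the separable convex quadratic knapsack problem. As in their theorem, the knapsack coefficients are positive, an optimal solution is assumed to exist, and the diagonal Hessian may be singular. The bounds may be infinite. The proof attaches to each variable its marginal value at one optimal solution. Every multiplier estimate is a weighted mean of the marginal values of the unfixed variables, and every fixing step removes the values on one side of that mean. It follows that, in exact arithmetic, a problem with $n$ variables is solved in at most $n$ iterations. One argument covers both vanishing and positive diagonal elements, and no earlier convergence theorem is used.

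Categories and Subject Descriptors: Mathematics of Computing [**Continuous optimization**]: Quadratic programming

General Terms: Algorithms; Theory

Additional Key Words and Phrases: continuous quadratic knapsack, variable fixing, pegging, finite convergence

## 1. INTRODUCTION

The subject of this paper is the problem

$$\min_{\mathbf{x}\in\mathbb{R}^n}\quad q(\mathbf{x}):=\frac12\mathbf{x}^\mathsf{T}\mathbf{D}\mathbf{x}-\mathbf{y}^\mathsf{T}\mathbf{x}\qquad\text{subject to}\quad \boldsymbol{\ell}\le\mathbf{x}\le\mathbf{u}\quad\text{and}\quad\mathbf{a}^\mathsf{T}\mathbf{x}=b. \tag{1}$$

Here $\mathbf{D}$ is diagonal with diagonal $\mathbf{d}\ge\mathbf{0}$, and the bounds may be infinite. We adopt the usual normalizations $\mathbf{a}>\mathbf{0}$ and $\boldsymbol{\ell}<\mathbf{u}$. Problem (1) arises in resource allocation and as the projection step of gradient methods; see the survey [Patriksson 2008].

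Most algorithms for (1) look for the multiplier of the knapsack constraint. They use sorting [Helgason et al. 1980], medians [Brucker 1984], secant steps [Dai and Fletcher 2006], or Newton steps [Cominetti et al. 2014]. The variable fixing method [Bitran and Hax 1981; Michelot 1986; Ventura 1991] estimates the multiplier by ignoring the bounds, and then fixes some variables permanently at a bound. Its analysis requires care. As reported in [Patriksson and Strömberg 2015], Kiwiel found a gap in the original convergence argument and an example on which several published variants fail. A convergence proof for $\mathbf{d}>\mathbf{0}$ is given in [Kiwiel 2008].

Davis, Hager, and Hungerford extended the method to $\mathbf{d}\ge\mathbf{0}$ and proved finite convergence [Davis et al. 2016, Thm. 4.3]. Their proof has two stages. While some unfixed variable has $d_i=0$, a four-part lemma maintains an interval bracketing the multiplier and compares the reduced and original dual functions on that interval. Once all such variables are fixed, the proof invokes Theorem 4.1 of [Kiwiel 2008]. A short argument for a related threshold algorithm appears in [Liu et al. 2026]. It concerns strictly convex problems with one-sided bounds, where the multiplier estimates are monotone.

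In this paper we prove the theorem of Davis, Hager, and Hungerford in one stage. Given an optimal solution $\mathbf{x}^*$, define the *marginal values*

$$\mu_i=\frac{y_i-d_ix_i^*}{a_i},\qquad 1\le i\le n. \tag{2}$$

These numbers are unknown to the algorithm, yet the algorithm acts as a partitioning procedure on the list $\mu_1,\dots,\mu_n$. It computes a weighted mean of the remaining entries, and then either stops or discards the entries on one side of the mean. Both termination and optimality can be read off from this description. The bracketing interval, the induction on reduced dual functions, and Kiwiel's theorem are not needed, nor is the prior existence of an optimal multiplier.

Several ingredients come from earlier work. The optimality condition that we use is a form of Gibbs' lemma (see [Danskin 1967; Patriksson 2008]). The fact that fixed variables have their optimal values is known [Ventura 1991, Thm. 6; Davis et al. 2016, Prop. 4.2], and is recovered along the way. In the first stage of their proof, Davis et al. write the iterate as a convex combination of the break points $y_i/a_i$ with $d_i=0$. Our starting point is that the marginal values extend this observation to every iteration. Splitting along level sets of the optimal gradient also underlies the decomposition algorithms of [Fujishige 1980; Groenevelt 1991], and the description of simplex projection methods in terms of pivots is familiar from [Condat 2016].

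Section 2 states the algorithm and the elementary facts about (1) that we need. Section 3 contains the convergence proof.

**Notation.** The median of three numbers is $\operatorname{mid}(\cdot,\cdot,\cdot)$, and $\mathbf{e}_i$ is the $i$-th unit vector. A subscript $k$ is an iteration number, and $\mathcal{Z}=\{i:d_i=0\}$.

## 2. OVERVIEW OF THE ALGORITHM

Throughout, $\mathbf{x}^*$ is one fixed optimal solution of (1), and $\mu_i$ is given by (2). We use optimality only through the following classical condition.

PROPOSITION 2.1. *If $\mu_i<\mu_j$, then $x_i^*=\ell_i$ or $x_j^*=u_j$.*

PROOF. Otherwise $\mathbf{p}=\mathbf{e}_j/a_j-\mathbf{e}_i/a_i$ is a feasible direction at $\mathbf{x}^*$, and $\nabla q(\mathbf{x}^*)^\mathsf{T}\mathbf{p}=\mu_i-\mu_j<0$. □

The dual function of (1) is

$$L(\lambda)=\inf\{q(\mathbf{x})+\lambda(\mathbf{a}^\mathsf{T}\mathbf{x}-b):\boldsymbol{\ell}\le\mathbf{x}\le\mathbf{u}\},$$

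and $\mathbf{X}(\lambda)$ denotes the set of minimizers. The minimization separates, with $x_i$ minimizing $h_i(t)=\frac12d_it^2+(\lambda a_i-y_i)t$ over $[\ell_i,u_i]$. The minimizers of $h_i$ are the real numbers in the interval $[X_i(\lambda^+),X_i(\lambda^-)]$, where

$$\begin{array}{ll}
X_i(\lambda^\pm)=\operatorname{mid}\big(\ell_i,\,(y_i-\lambda a_i)/d_i,\,u_i\big)&\text{if } d_i>0,\\[2pt]
X_i(\lambda^\pm)=u_i&\text{if } d_i=0\text{ and }\lambda<y_i/a_i,\\[2pt]
X_i(\lambda^+)=\ell_i,\quad X_i(\lambda^-)=u_i&\text{if } d_i=0\text{ and }\lambda=y_i/a_i,\\[2pt]
X_i(\lambda^\pm)=\ell_i&\text{if } d_i=0\text{ and }\lambda>y_i/a_i.
\end{array} \tag{3}$$

Differentiating the $n$ minimum values gives the standard formula for the one-sided derivatives of the concave function $L$:

$$L'(\lambda^\pm)=\sum_{i=1}^n a_iX_i(\lambda^\pm)-b. \tag{4}$$

As $\mathbf{x}$ ranges over the box $\mathbf{X}(\lambda)$, the residual $\mathbf{a}^\mathsf{T}\mathbf{x}-b$ takes exactly the real values in $[L'(\lambda^+),L'(\lambda^-)]$. Hence

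$$0\in\partial L(\lambda)\iff L'(\lambda^+)\le0\le L'(\lambda^-)\iff \mathbf{a}^\mathsf{T}\mathbf{x}=b\ \text{ for some }\mathbf{x}\in\mathbf{X}(\lambda). \tag{5}$$

*Remark 2.2.* If a variable with $d_i=0$ has an infinite bound, then an iterate may fall where $L=-\infty$. There we take (4) as the definition of $L'(\lambda^\pm)$. This is the usual convention for concave functions: the value is $+\infty$ to the left of the domain and $-\infty$ to its right, and all three statements in (5) are false. The sums in (4) never take the form $\infty-\infty$. By (3), a term $-\infty$ at $i$ and a term $+\infty$ at $j$ in the same sum would require $\ell_i=-\infty$, $u_j=\infty$, and $\mu_i=y_i/a_i<y_j/a_j=\mu_j$, contrary to Proposition 2.1.

At iteration $k$, the variables indexed by $\mathcal{L}_k$ are fixed at their lower bounds, those indexed by $\mathcal{U}_k$ are fixed at their upper bounds, and $\mathcal{F}_k$ contains the remaining indices. Let $L_k$ be the dual function of the problem with these variables fixed. Applying (4) to that problem gives

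$$L_k'(\lambda^\pm)=\sum_{i\in\mathcal{F}_k}a_iX_i(\lambda^\pm)-b_k,\qquad b_k=b-\sum_{i\in\mathcal{L}_k}a_i\ell_i-\sum_{i\in\mathcal{U}_k}a_iu_i. \tag{6}$$

The following is Algorithm 2 of [Davis et al. 2016], with the iterates prescribed in their Theorem 4.3.

---

**ALGORITHM 1:** Variable fixing for (1) with $\mathbf{d}\ge\mathbf{0}$ and $\mathbf{a}>\mathbf{0}$.

Set $\mathcal{L}_1=\mathcal{U}_1=\emptyset$. For $k=1,2,\dots$:

**Step 1.** Compute

$$\lambda_k=\frac{\sum_{i\in\mathcal{Z}\cap\mathcal{F}_k}a_iy_i}{\sum_{i\in\mathcal{Z}\cap\mathcal{F}_k}a_i^2}\ \text{ if }\mathcal{Z}\cap\mathcal{F}_k\ne\emptyset,\qquad
\lambda_k=\frac{-b_k+\sum_{i\in\mathcal{F}_k}a_iy_i/d_i}{\sum_{i\in\mathcal{F}_k}a_i^2/d_i}\ \text{ otherwise.} \tag{7}$$

**Step 2.** If $0\in\partial L_k(\lambda_k)$, that is, if $L_k'(\lambda_k^+)\le0\le L_k'(\lambda_k^-)$, then stop and return any $\mathbf{x}\in\mathbf{X}(\lambda_k)$ with $\mathbf{a}^\mathsf{T}\mathbf{x}=b$.

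**Step 3.** If $L_k'(\lambda_k^+)>0$, set $\mathcal{L}_{k+1}=\mathcal{L}_k\cup\{i\in\mathcal{F}_k:X_i(\lambda_k^+)=\ell_i\}$ and $\mathcal{U}_{k+1}=\mathcal{U}_k$.

If $L_k'(\lambda_k^-)<0$, set $\mathcal{U}_{k+1}=\mathcal{U}_k\cup\{i\in\mathcal{F}_k:X_i(\lambda_k^-)=u_i\}$ and $\mathcal{L}_{k+1}=\mathcal{L}_k$.

---

Since $L_k'(\lambda_k^+)\le L_k'(\lambda_k^-)$, exactly one case of Step 3 applies whenever the algorithm does not stop.

## 3. CONVERGENCE OF VARIABLE FIXING

The next statement is Theorem 4.3 of [Davis et al. 2016], with an explicit iteration bound.

THEOREM 3.1. *Let $\mathbf{d}\ge\mathbf{0}$, $\mathbf{a}>\mathbf{0}$, and $\boldsymbol{\ell}<\mathbf{u}$, and assume that* (1) *has an optimal solution. Then Algorithm 1 is well defined and stops at an iteration $K\le n$, and $0\in\partial L(\lambda_K)$. There exists $\mathbf{x}\in\mathbf{X}(\lambda_K)$ with $\mathbf{a}^\mathsf{T}\mathbf{x}=b$, and every such $\mathbf{x}$ is optimal in* (1).

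We first describe a single iteration in terms of the marginal values.

LEMMA 3.2. *Suppose that at iteration $k$,*

$$\mathcal{F}_k\ne\emptyset,\qquad x_i^*=\ell_i\ \text{ for } i\in\mathcal{L}_k,\qquad x_i^*=u_i\ \text{ for } i\in\mathcal{U}_k. \tag{8}$$

(*1*) *$\lambda_k$ is a convex combination of the $\mu_i$, $i\in\mathcal{F}_k$.*

(*2*) *If $L_k'(\lambda_k^+)>0$, then Step 3 fixes exactly those $i\in\mathcal{F}_k$ with $\mu_i\le\lambda_k$. Each of them has $x_i^*=\ell_i$, and $\mathcal{F}_{k+1}\ne\emptyset$.*

(*3*) *If $L_k'(\lambda_k^-)<0$, then Step 3 fixes exactly those $i\in\mathcal{F}_k$ with $\mu_i\ge\lambda_k$. Each of them has $x_i^*=u_i$, and $\mathcal{F}_{k+1}\ne\emptyset$.*

PROOF. By (8) and the feasibility of $\mathbf{x}^*$, we have $b_k=\sum_{i\in\mathcal{F}_k}a_ix_i^*$.

**Part 1.** Substituting this expression and $y_i=a_i\mu_i+d_ix_i^*$ in the two formulas of (7) gives, respectively,

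$$\lambda_k=\frac{\sum_{i\in\mathcal{Z}\cap\mathcal{F}_k}a_i^2\,\mu_i}{\sum_{i\in\mathcal{Z}\cap\mathcal{F}_k}a_i^2}\qquad\text{and}\qquad\lambda_k=\frac{\sum_{i\in\mathcal{F}_k}(a_i^2/d_i)\,\mu_i}{\sum_{i\in\mathcal{F}_k}a_i^2/d_i}.$$

**Part 2.** Write $\lambda=\lambda_k$. For every $i$,

$$\mu_i\le\lambda\ \Longrightarrow\ X_i(\lambda^+)\le x_i^*,\qquad\qquad \mu_i>\lambda\ \Longrightarrow\ X_i(\lambda^+)>\ell_i. \tag{9}$$

Both implications follow from (3). If $d_i=0$, then $X_i(\lambda^+)$ equals $\ell_i$ in the first case and $u_i$ in the second. If $d_i>0$, then $X_i(\lambda^+)$ is the projection of $x_i^*+a_i(\mu_i-\lambda)/d_i$ onto $[\ell_i,u_i]$.

By (6),

$$0<L_k'(\lambda^+)=\sum_{i\in\mathcal{F}_k}a_i\big(X_i(\lambda^+)-x_i^*\big),$$

so $X_j(\lambda^+)>x_j^*$ for some $j\in\mathcal{F}_k$. Thus $x_j^*<u_j$, and $\mu_j>\lambda$ by (9). Now let $i\in\mathcal{F}_k$. If $\mu_i\le\lambda$, then $\mu_i<\mu_j$, and Proposition 2.1 gives $x_i^*=\ell_i$. By (9), $X_i(\lambda^+)=\ell_i$, so $i$ is fixed. If $\mu_i>\lambda$, then $i$ is not fixed, again by (9). In particular, $j\in\mathcal{F}_{k+1}$.

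**Part 3.** Apply Part 2 after replacing $(\mathbf{x},\lambda,\mathbf{y},b,\boldsymbol{\ell},\mathbf{u})$ by $(-\mathbf{x},-\lambda,-\mathbf{y},-b,-\mathbf{u},-\boldsymbol{\ell})$. This substitution negates $\lambda_k$ and every $\mu_i$, and it interchanges the two cases of Step 3. □

**Proof of Theorem 3.1.** Condition (8) holds for $k=1$, and Parts 2 and 3 of Lemma 3.2 carry it from each iteration to the next. In particular, (7) is always defined. By Part 1, the $\mu_i$ with $i\in\mathcal{F}_k$ include one that is at most $\lambda_k$ and one that is at least $\lambda_k$. Hence Step 3 always fixes a variable. Since $\mathcal{F}_k$ shrinks and never becomes empty, the algorithm stops at some iteration $K\le n$.

Let $i\in\mathcal{L}_K$. By Part 2, when $i$ was fixed, $\mu_i$ was strictly smaller than the marginal value of every variable left unfixed. By Part 1, $\lambda_K$ is a convex combination of some of those values, so $\mu_i<\lambda_K$. Since $x_i^*=\ell_i$, for $\lambda=\lambda_K$ we have

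$$h_i'(\ell_i)=a_i(\lambda_K-\mu_i)>0.$$

Therefore $\ell_i$ is the only minimizer of the convex function $h_i$ on $[\ell_i,u_i]$, and $X_i(\lambda_K^\pm)=\ell_i$. Symmetrically, $X_i(\lambda_K^\pm)=u_i$ for $i\in\mathcal{U}_K$. Comparing (4) with (6) gives

$$L'(\lambda_K^\pm)=L_K'(\lambda_K^\pm).$$

The stopping test and (5) now show that $0\in\partial L(\lambda_K)$ and that some $\mathbf{x}\in\mathbf{X}(\lambda_K)$ satisfies $\mathbf{a}^\mathsf{T}\mathbf{x}=b$. For any such $\mathbf{x}$ and any feasible $\mathbf{z}$, the definition of $L$ gives $q(\mathbf{x})=L(\lambda_K)\le q(\mathbf{z})$. □

*Remark 3.3.* Parts 2 and 3 of Lemma 3.2 hold for any real $\lambda_k$. Hence an arbitrary starting guess may replace (7) at $k=1$. If the algorithm stops at once, then $L_1=L$ and the guess is optimal. Otherwise, the proof above applies from $k=2$ onward, and the iteration bound becomes $n+1$.

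*Remark 3.4.* For an illustration, take $\mathbf{d}=(0,0,1)$, $\mathbf{y}=(0,2,5)$, $b=1$, and $a_i=1$, $\ell_i=0$, $u_i=\infty$ for each $i$. Then $\mathbf{x}^*=(0,0,1)$, and the marginal values are $0,2,4$. The first iterate $\lambda_1=1$ lies outside the domain $[2,\infty)$ of $L$ and fixes $x_1$. The second iterate $\lambda_2=2$ fixes $x_2$, and the algorithm stops at $\lambda_3=4$. Instances that take $n$ iterations, for general $n$, are constructed in [Davis et al. 2016, Sec. 3].

## 4. CONCLUSIONS

For a solvable instance of (1) with $\mathbf{d}\ge\mathbf{0}$, $\mathbf{a}>\mathbf{0}$, and $\boldsymbol{\ell}<\mathbf{u}$, variable fixing partitions the marginal values of an optimal solution around successive weighted means. Vanishing diagonal elements affect the weights in these means but not the argument. Each mean lies within the range of the remaining values, which gives termination in at most $n$ iterations. The last mean lies strictly above the values fixed at lower bounds and strictly below those fixed at upper bounds, which makes it an optimal multiplier for the original problem.
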